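# Optimal Active Ranking of a Smooth Utility from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many pairwise comparisons are needed to learn the order that an $\alpha$-smooth utility induces on $[0,1]^d$. No link function and no shape constraint is assumed. If a utility gap $\Delta$ biases the answer by at least $c\Delta^\nu$, then ordering all pairs with gap above $\epsilon$ takes
$$\tilde\Theta\big(\epsilon^{-2\nu-d/\alpha}+\epsilon^{-(1+2\nu)/3}\big)$$
comparisons. Earlier methods at this level of generality sort a grid, and gain nothing from smoothness beyond $\alpha=1$. Our result shows that not knowing the link costs only logarithmic factors in the usual choice models, provided the pairs are chosen actively. With exact comparisons, the benefit of smoothness stops at $\alpha=3d$.

## 1. Introduction

In preference learning, a learner presents two options $x,y$ and is told, with some noise, which has the larger utility $f$. It wants to learn the order induced by $f$ from few such comparisons, well enough to pick a nearly best option from any menu offered later.

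For finitely many options this is noisy sorting [1, 4]. When the options form a continuum and $f$ is nonparametric, the available approach is to sort a fine set of points and extend the order by nearest neighbors. Kumar and Dasgupta [8] learn smooth distances up to an additive error in this way. Xu et al. [15] use it for regression with comparisons, for Hölder exponents at most one. At accuracy $\epsilon$ the approach sorts about $\epsilon^{-d}$ points, however smooth $f$ is. Yet a function of smoothness $\alpha>1$ has only about $\epsilon^{-d/\alpha}$ degrees of freedom at that accuracy.

If the answers follow a known link, as in the Bradley–Terry model, their frequencies reveal utility differences and the problem becomes one of regression. Without a link, only signs are meaningful. Work on sign information has treated parametric models [5, 7], or has looked for a best option rather than the whole order [6, 11, 12]. Active ranking of a continuum has also been studied from labels instead of comparisons [3]. To our knowledge, it was open whether comparisons alone can exploit higher smoothness for ranking, and at what rate.

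We settle this for every smoothness, dimension and noise exponent, in the comparison model of Jamieson, Nowak and Recht [6].

**Ideas and their origins.** We measure every point against one reference line, as in Wold's construction of a utility [14]. A line search finds a *tie* between a given point and a point of that line. A tie is an approximate linear equation in $f$, so local polynomials can extrapolate it. Combining line searches with local polynomials is the technique of Castro and Nowak [2] for smooth decision boundaries, run over dyadic scales by Locatelli et al. [10]. There the unknown surface is the graph of a smooth function. The level sets of a smooth utility can be singular and disconnected, and three difficulties arise.

First, the reference line must reach all levels of $f$. We find approximate extrema by adapting the pigeonhole inference of Kane, Lovett, Moran and Zhang [7] to inconsistent answers and approximate polynomials.

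Second, the line must itself be ordered, although $f$ need not be monotone on it. We do this with a multiscale procedure that spends precise tests only where the slope is known to be small.

Third, one cell of the domain can be tied to many cells along the line. Fitting them jointly amplifies the approximation error, while fitting every pair of cells separately is too expensive. We route the ties through *relay* cells, chosen by a minimum interval cover, so that only linearly many pairs of cells are fitted.

## 2. Setting

### 2.1 The Active Ranking Setting

**Comparisons.** There is an unknown utility $f:[0,1]^d\to[0,1]$. At each step the learner picks a pair $(x,y)$, possibly depending on the past. It receives $Y\in\{-1,1\}$, whose conditional mean given the past is an unknown number $\eta(x,y)$. At the end it returns a score $\hat s:[0,1]^d\to\mathbb R$.

**Definition 1.** The score $\hat s$ is an *$\epsilon$-ranking* if, for all $x,y\in[0,1]^d$,
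$$f(x)>f(y)+\epsilon\quad\Longrightarrow\quad \hat s(x)>\hat s(y).$$

Equivalently, in every finite menu, every maximizer of $\hat s$ has utility within $\epsilon$ of the best.

### 2.2 The Nonparametric Setting

Fix $\alpha>1$, $\lambda\ge1$, $\nu\ge0$ and $c\in(0,1/2]$, all known to the learner. Let $r=\lceil\alpha\rceil-1$.

**Assumption 1 (Smoothness).** The partial derivatives of $f$ of orders $1,\dots,r$ exist and are bounded by $\lambda$. Those of order $r$ are $(\alpha-r)$-Hölder with constant $\lambda$ for the sup norm.

**Assumption 2 (Noise).** Whenever $f(x)\ne f(y)$,
$$\eta(x,y)\,\operatorname{sign}(f(x)-f(y))\ \ge\ c\,|f(x)-f(y)|^{\nu}.$$

Up to constants, this is the model of [6] with $\kappa=\nu+1$. The mean $\eta$ need not be smooth, nor a function of the utility gap. We write $\mathcal P(\alpha,\nu)$ for the set of problems $(f,\eta)$ satisfying both assumptions.

Constants $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\alpha,\lambda,\nu,c$.

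## 3. Main Results

### 3.1 Ranking Algorithm

The algorithm has a working precision $\tau\le1/4$, which is a power of $1/2$. Let $\ell=\log_2(1/\tau)$ and $h=1/\lceil\tau^{-1/\alpha}\rceil$. Partition $[0,1]^d$ into $h^{-d}$ disjoint *cells*, each a product of intervals of length $h$. The central object is the following substitute for a utility scale.

**Definition 2.** A sequence of points $y_0,\dots,y_T$ is an *$E$-ladder* if

1. $f(y_t)\le f(y_{t'})+E$ for all $t\le t'$;
2. $f(y_{t+1})\le f(y_t)+E$ for all $t<T$;
3. $f(y_0)-E\le f(x)\le f(y_T)+E$ for all $x\in[0,1]^d$.

> **Algorithm 1.**
> 1. Find an approximate minimizer $a_Q$ and maximizer $b_Q$ in each cell $Q$. From these, select a global pair $a,b$.
> 2. Build a ladder on the segment $[a,b]$.
> 3. Assign to every $x$ an index $\hat s(x)$ such that $f(y_{\hat s(x)})$ is close to $f(x)$. Return $\hat s$.

### 3.2 Upper and Lower Bounds

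Let
$$N(\epsilon)=\epsilon^{-2\nu-d/\alpha}+\epsilon^{-(1+2\nu)/3}.$$

**Theorem 1.** Let $\epsilon,\delta\in(0,1/4]$. On every problem in $\mathcal P(\alpha,\nu)$, Algorithm 1 with a suitable $\tau\asymp\epsilon/\log^3(1/\epsilon)$ returns an $\epsilon$-ranking with probability at least $1-\delta$. It uses at most $C\,N(\epsilon)\log^{C}(1/\epsilon)\log(1/\delta)$ comparisons.

Sorting a grid costs $\tilde O(\epsilon^{-2\nu-d})$, so the improvement is polynomial for every $\alpha>1$. The second term of $N(\epsilon)$ dominates exactly when $\alpha(1-4\nu)>3d$.

**Example 1 (Unknown link).** The Bradley–Terry and Thurstone models satisfy Assumption 2 with $\nu=1$. So does any mixture of such annotators who share $f$ and have bounded temperatures, even if the mixture changes from pair to pair. Here $N(\epsilon)\asymp\epsilon^{-2-d/\alpha}$. This many comparisons are necessary even when the link is known to be logistic (Appendix A.6).

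**Example 2 (Exact comparisons or bounded noise).** For $\nu=0$ we have $N(\epsilon)\asymp\epsilon^{-\max(d/\alpha,\,1/3)}$. By interpolation, $O(\epsilon^{-d/\alpha})$ exact *values* of $f$ would suffice. Comparisons match this up to logarithms when $\alpha\le3d$. The next theorem shows that they cannot do so beyond that point.

**Theorem 2 (Active Lower Bound).** Let $\epsilon$ be small enough. Suppose a strategy makes at most $n$ comparisons and returns an $\epsilon$-ranking with probability at least $3/4$ on every problem in $\mathcal P(\alpha,\nu)$. Then $n\gtrsim N(\epsilon)$. The bound with $\nu=0$ also holds for an oracle that returns $\operatorname{sign}(f(x)-f(y))$ exactly.

Choosing the pairs actively is essential.

**Theorem 3 (Passive Lower Bound).** Let $d\ge2$. If the strategy in Theorem 2 chooses all its pairs, possibly at random, before seeing any answer, then $n\gtrsim\epsilon^{-2\nu-1-(d-1)/\alpha}$.

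This exceeds $N(\epsilon)$ by a power of $1/\epsilon$ for every $\alpha>1$. All proofs are in the Appendix.

## 4. Analysis

All comparisons are made through one primitive. $\mathrm{Test}(x,y,\sigma)$ repeats the query $(x,y)$ and returns $+$, $-$ or $0$. It is *correct* if, respectively,
$$f(x)\ge f(y),\qquad f(x)\le f(y),\qquad\text{or}\qquad |f(x)-f(y)|\le\sigma .$$
We call $\sigma^{-2\nu}$ its *cost*. A *fine test* has $\sigma=\tau$. Reading $0$ as $+$, a fine test names a winner whose utility is at least that of the loser minus $\tau$.

The three propositions below assume that all tests are correct. The outcomes may otherwise be arbitrary.

### 4.1 Reduction to a Segment

**Proposition 1 (Extrema).** With $O(h^{-d}\ell^4)$ fine tests, one can find points $a_Q,b_Q\in Q$ for each cell $Q$, and points $a,b$, such that for some $E\lesssim\tau\ell^2$,
$$f(a_Q)-E\le f\le f(b_Q)+E\ \text{ on }Q,\qquad f(a)-E\le f\le f(b)+E\ \text{ on }[0,1]^d. \tag{1}$$

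The procedure sorts a few points of a cell and uses their order to rule out half of the remaining candidates.

**Proposition 2 (Transfer).** Let $E\ge\tau$. Suppose we are given points satisfying (1), and an $E$-ladder with $T\le1/\tau$ whose points lie in order along a segment. With $O(h^{-d}\ell^2)$ fine tests, one can find $\hat s:[0,1]^d\to\{0,\dots,T\}$ such that
$$|f(x)-f(y_{\hat s(x)})|\lesssim\ell E\quad\text{for all }x.$$

Here the utilities in a cell correspond to an interval of ladder indices. The relays are a smallest family of cells whose intervals cover all the others. Each cell is then tied to at most five relays, and each ladder index is used by at most two relays.

### 4.2 Ordering a Segment

**Proposition 3 (Ladder).** Let $a,b\in[0,1]^d$. With tests of total cost
$$\lesssim\ \ell\,\big(\tau^{-2\nu-1/\alpha}+\tau^{-(1+2\nu)/3}\big),$$
all with $\sigma\lesssim1$, one can find points $y_0=a,y_1,\dots,y_T$ in order along $[a,b]$, with $T\le1/\tau$. They satisfy conditions 1 and 2 of Definition 2 with $E\lesssim\tau$, and $f(b)\le f(y_T)+\tau$.

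The procedure keeps a list of intervals on which the slope is known to be small, and tests consecutive grid points in each. Three equal nonzero outcomes in a row show that $f$ is nearly monotone on the middle gap. Any other pattern shows that the slope there is smaller still.

### 4.3 Remarks on the Subroutines

The term $\epsilon^{-(1+2\nu)/3}$ arises only on the segment, which is why it does not involve $d$. It is caused by the cubic $u^3-3v^2u$. This function has a dip of depth $4v^3$, yet it orders two points as $u$ does unless both lie in $[-2v,2v]$. Finding the dip requires a search through about $\epsilon^{-1/3}$ locations. Each location needs only a test of precision $\epsilon^{1/3}$, so for $\nu\ge1/4$ the search is cheaper than the rest of the problem.

## Conclusion

We have identified the number of comparisons needed to rank a smooth utility, up to logarithmic factors. We count comparisons only, not computation. The exact logarithmic factors, and adaptation to unknown $\alpha$ and $\nu$ under a fixed budget, remain open.

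## Appendix A. Proofs

In A.1–A.4 all tests are assumed correct.

### A.1 Basic Tools

**Lemma 1 (Sorting).** Mergesort with fine tests uses $O(M\log M)$ tests on $M$ points. It arranges them so that $f(x_i)\le f(x_j)+\tau\lceil\log_2M\rceil$ for all $i<j$.

*Proof.* Suppose two lists are each sorted up to an error $e$. When the merge outputs $x$ ahead of the head $y$ of the other list, we have $f(x)\le f(y)+\tau\le f(y')+\tau+e$ for every $y'$ left in that list. So each level of merging adds at most $\tau$ to the error. ∎

**Lemma 2 (Line search).** Let $e\ge0$. Suppose $f(z_{i+1})\le f(z_i)+e$ for $0\le i<k$, and $f(z_0)-e\le f(x)\le f(z_k)+e$. Then $O(\log(k+2))$ fine tests find an $i$ with $|f(x)-f(z_i)|\le e+\tau$.

*Proof.* If $k=0$ or $z_0$ beats $x$, return $0$. If $x$ beats $z_k$, return $k$. Otherwise bisect, keeping a left endpoint that lost to $x$ and a right endpoint that beat $x$. This ends at an $i$ with $f(z_i)-\tau\le f(x)\le f(z_{i+1})+\tau\le f(z_i)+e+\tau$. ∎

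Lemma 2 does not require monotonicity.

For $x$ in a cell $Q$ with lower corner $q$, let $\Phi(x)\in[0,1]^D$ list the monomials in $x-q$ of degree at most $r$, where $D=\binom{d+r}{r}$. By Taylor's theorem there is a vector $\theta_Q$ with
$$\|\theta_Q\|_1\lesssim1,\qquad |f(x)-\langle\theta_Q,\Phi(x)\rangle|\lesssim h^\alpha\le\tau\quad\text{for }x\in Q. \tag{2}$$
Let $X_Q$ be the set of centers of the $\tau^{-d}$ equal subcubes of $Q$. Since $f$ is Lipschitz, moving a point of $Q$ to its nearest point of $X_Q$ changes $f$ by $O(\tau)$.

**Lemma 3.** There is an integer $m\lesssim\ell$ such that any $v_1,\dots,v_m\in[-1,1]^{2D}$ admit a nonzero $\gamma\in\{-1,0,1\}^m$ with $\|\sum_i\gamma_iv_i\|_\infty\le\tau$.

*Proof.* The $2^m$ subset sums lie in $[-m,m]^{2D}$, which is covered by $(2m/\tau)^{2D}$ cubes of side $\tau$. If $m$ is a large enough multiple of $\ell$, two different subsets have their sums in the same cube. Subtract these sums. ∎

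We fix this $m$. Padding with zeros, the lemma also applies in $[-1,1]^D$.

### A.2 Proof of Proposition 3

Let $g(t)=f(a+t(b-a))$ for $t\in[0,1]$, and identify $t$ with the corresponding point of the segment. With $L=\lambda d^r$, we have $|g'|\le L$, and $g^{(r)}$ is $(\alpha-r)$-Hölder with constant $L$.

Say that $g$ is *$e$-increasing* on a set if $g(t)\le g(t')+e$ for all $t\le t'$ in the set. Say that $g$ is *$e$-monotone* if $g$ or $-g$ is $e$-increasing. Steps 1–4 cover $[0,1]$ by $O(\tau^{-1/\alpha})$ intervals on which $g$ is $O(\tau)$-monotone. Step 5 builds the ladder.

The following lemma, which uses Fekete interpolation nodes, controls the number of intervals.

**Lemma 4.** Let $V\subset[0,1]$ be a closed interval of length $w$. Let $Z\subset V$ be compact, with $|g'|\le Lw^{\alpha-1}$ on $Z$. There is a union $Z^*$ of $O(1)$ closed intervals, determined by $Z$ and $V$, such that $Z\subset Z^*\subset V$ and $|g'|\le(2r+1)Lw^{\alpha-1}$ on $Z^*$.

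*Proof.* If $Z$ has fewer than $r$ points, take $Z^*=Z$. Otherwise choose $z_1,\dots,z_r\in Z$ maximizing $\prod_{i<j}|z_i-z_j|$, and let $\Lambda_1,\dots,\Lambda_r$ be their Lagrange basis polynomials. Replacing $z_i$ by $t$ multiplies the product by $|\Lambda_i(t)|$. Hence $|\Lambda_i|\le1$ on $Z$.

Set $Z^*=\{t\in V:\max_i|\Lambda_i(t)|\le1\}$. It is defined by $2r$ polynomial inequalities of degree less than $r$, so it has $O(1)$ components.

By Taylor's theorem, some polynomial $p$ of degree less than $r$ satisfies $|g'-p|\le Lw^{\alpha-1}$ on $V$. Then $|p(z_i)|\le2Lw^{\alpha-1}$. Since $p=\sum_ip(z_i)\Lambda_i$, we get $|p|\le2rLw^{\alpha-1}$ on $Z^*$. ∎

**Step 1: the stages.** Put $w_j=2^{-j}$ and $S_j=(2r+1)Lw_j^{\alpha-1}$. Stage $j$ starts with a family $\mathcal I_j$ of $O(1/w_j)$ closed intervals of length at most $w_j$, on each of which $|g'|\le S_j$. These intervals, together with those already output, cover $[0,1]$. Initially $\mathcal I_0=\{[0,1]\}$.

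Take $I\in\mathcal I_j$ and let $A=S_j|I|$. If $A\le\tau$, then $g$ varies by at most $\tau$ on $I$, and we output $I$.

Otherwise, rescale by setting $\psi(u)=g(\min I+u|I|)/A$ for $u\in[0,1]$. Then $|\psi'|\le1$, and $\psi^{(r)}$ has Hölder constant at most $L|I|^{\alpha-1}/S_j\le1$. Each Taylor polynomial of $\psi'$ of degree $r-1$ is therefore bounded by $2$ on $[0,1]$. By equivalence of norms on polynomials, $\psi',\dots,\psi^{(r)}$ are bounded by a constant depending only on $\alpha$. With $\rho=\min(\alpha,3)$, this gives two facts:

- (a) $\psi'$ is $\min(\alpha-1,1)$-Hölder with a constant $C_\alpha$.
- (b) Between two points at distance $v$, $\psi'$ differs from its linear interpolant by at most $C_\alpha v^{\rho-1}$.

**Step 2: testing an interval.** Fix an integer $K\ge2$, depending only on $\alpha$, such that
$$\frac1K+C_\alpha\Big(\frac3K\Big)^{\min(\alpha-1,1)}\le\frac{2^{1-\alpha}}{2r+1}. \tag{3}$$
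Let $k=K\lceil(A/\tau)^{1/\rho}\rceil$ and $\xi=\tau/(4KA)$. Since $k\le2KA/\tau$, we have $\xi\le1/(2k)$. The points
$$0,\ \xi,\ \tfrac1k,\ \tfrac2k,\ \dots,\ 1-\tfrac1k,\ 1-\xi,\ 1$$
cut the rescaled interval into closed *gaps*.

For each gap $[u,v]$, test its right endpoint against its left endpoint with $\sigma=A(v-u)/K$. By the mean value theorem, the gap contains a point where $\psi'\ge0$, $\psi'\le0$ or $|\psi'|\le1/K$, according as the outcome is $+$, $-$ or $0$.

On each of the two outer gaps $g$ varies by at most $A\xi\le\tau$, and we output them. Call an inner gap *clean* if it and its two neighbors all returned $+$, or all returned $-$. Call the other inner gaps *dirty*.

Consider a clean gap with sign $+$. Each of its neighbors contains a point where $\psi'\ge0$, and these two points are at most $3/k$ apart. By (b), $\psi'\ge-Ck^{1-\rho}$ on the gap. So $g$ can decrease by at most $CAk^{-\rho}\le C\tau$ inside it. Moreover, the value of $g$ at its right endpoint is at least the value at its left endpoint, so these errors do not accumulate along consecutive gaps. The sign $-$ is symmetric, and adjacent clean gaps have the same sign. Thus $g$ is $O(\tau)$-monotone on every run of consecutive clean gaps.

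Now consider a dirty gap. Its union with its neighbors contains a point where $|\psi'|\le1/K$. This follows either from an outcome $0$, or from the intermediate value theorem if both $+$ and $-$ occur. By (a) and (3), on the dirty gap,
$$|g'|\le \frac{2^{1-\alpha}S_j}{2r+1}=Lw_{j+1}^{\alpha-1}.$$

**Step 3: passing to the next stage.** Let $Z$ be the union of all dirty gaps of stage $j$, in the original coordinate. Apply Lemma 4 to $Z\cap V$ for each closed dyadic interval $V$ of length $w_{j+1}$. The resulting intervals form $\mathcal I_{j+1}$. They have the required number, lengths and slope bound.

From each tested $I\in\mathcal I_j$, remove its outer gaps and all members of $\mathcal I_{j+1}$. Since $I$ meets at most four of the intervals $V$, what remains has $O(1)$ components. Each component avoids the dirty and outer gaps, so it lies in a run of clean gaps. Output these components. The covering property is preserved.

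At the first stage with $S_jw_j\le\tau$, all remaining intervals are output. So there are $O(\ell)$ stages, all with $w_j\gtrsim\tau^{1/\alpha}$. The number of output intervals is $\lesssim\sum_j1/w_j\lesssim\tau^{-1/\alpha}$.

**Step 4: the cost.** In a tested interval, the outer gaps have $\sigma\asymp\tau$. The $k\asymp(A/\tau)^{1/\rho}$ inner gaps have $\sigma\asymp A/k\lesssim1$. The interval therefore costs
$$\lesssim\ \tau^{-2\nu}+k(A/k)^{-2\nu}\ \lesssim\ \tau^{-2\nu}(A/\tau)^{\omega},\qquad \omega=\max\Big\{0,\frac{1-2\nu(\rho-1)}{\rho}\Big\}.$$
Since $A\lesssim w_j^\alpha$, stage $j$ costs $\lesssim\tau^{-2\nu}w_j^{-1}(w_j^\alpha/\tau)^\omega$. This expression is monotone in $w_j$, and $\tau^{1/\alpha}\lesssim w_j\le1$. Evaluating at the two ends, each stage costs
$$\lesssim\tau^{-2\nu-1/\alpha}+\tau^{-2\nu-\omega}.$$
If $\alpha\le3$ or $\omega=0$, then $\omega\le1/\alpha$. Otherwise $\omega=(1-4\nu)/3$, and $2\nu+\omega=(1+2\nu)/3$. Summing over stages gives the stated bound.

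**Step 5: the ladder.** Split the grid $\{\tau,2\tau,\dots,1\}$ greedily from the left into $O(\tau^{-1/\alpha})$ consecutive blocks, each contained in one output interval. Start the ladder with the point $0$, and let $z$ denote its current last point.

Process the blocks from left to right. For a block $u_0<\dots<u_p$, run $\mathrm{Test}(u_p,z,\tau)$. If the outcome is not $+$, skip the block. If it is $+$, use Lemma 2 to find an $i$ with $|g(u_i)-g(z)|\lesssim\tau$, and append $u_i,\dots,u_p$ to the ladder.

After a block is processed, its last point has value at most $g(z)+\tau$. Hence the next block starts with $g(u_0)\le g(z)+(L+1)\tau$, and this also holds for the first block. On outcome $+$ we have in addition $g(z)\le g(u_p)$, so Lemma 2 applies with $e=(L+1)\tau$.

These two inequalities also give $g(u_0)\le g(u_p)+(L+1)\tau$. So if $-g$ is $O(\tau)$-increasing on such a block, then $g$ varies there by only $O(\tau)$. In all cases, $g$ is $O(\tau)$-increasing on each appended run.

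The values on an appended run thus lie, up to $O(\tau)$, between the old and the new value of $g(z)$. The successive values of $g(z)$ are exactly nondecreasing, because only the outcome $+$ changes $z$. This proves condition 1.

Condition 2 holds within a run because $g$ is Lipschitz, and between runs by the choice of $i$. At the end, $g(1)\le g(z)+\tau$. This step uses $O(\ell\tau^{-1/\alpha})$ fine tests. ∎

### A.3 Proof of Proposition 1

We find $b_Q$, and $a_Q$ is found symmetrically. The inference rule follows [7]. Because our answers need not be consistent with any fixed order, we analyze it by sample compression.

Say that a sequence $\mathbf u=(u_0,\dots,u_k)$ in $Q$ *dominates* $x\in Q$ if there are $\beta_1,\dots,\beta_k\in\{0,1,2\}$ with
$$\Big\|\Phi(u_0)-\Phi(x)-\sum_{i=1}^k\beta_i\big(\Phi(u_{i-1})-\Phi(u_i)\big)\Big\|_\infty\le\tau .$$
This can be checked without queries. A sequence dominates its own members, and appending points preserves domination. If $f(u_{i-1})\ge f(u_i)-e$ for all $i$, then pairing with $\theta_Q$ and using (2) gives, for every dominated $x$,
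$$f(x)\le f(u_0)+C(k+1)(e+\tau). \tag{4}$$

Start with $U=X_Q$, and repeat the following round until $U$ is empty.

*Choose a sample.* Pick a nonempty $W\subset U$ of size $O(\ell^2)$ with this property: every sequence of at most $m$ points of $U$ that dominates all of $W$ dominates at least half of $U$. Such a set exists. There are at most $(2|U|)^m$ sequences, and one that dominates less than half of $U$ dominates $M$ independent uniform points with probability at most $2^{-M}$. So any $M>m\log_2(2|U|)$ works.

*Sort and compress.* Sort $W$ by Lemma 1 and scan it from the top. Start $\mathbf u$ with the top point, and append each later point that the current $\mathbf u$ does not dominate. The final $\mathbf u$ dominates $W$.

We claim that $\mathbf u$ has at most $m$ points. Otherwise, apply Lemma 3 to $v_i=\Phi(u_{i-1})-\Phi(u_i)$ for $1\le i\le m$. Let $j$ be the last index with $\gamma_j\ne0$. Changing the sign of $\gamma$ if needed, assume $\gamma_j=-1$. Then
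$$\Phi(u_0)-\Phi(u_j)-\sum_{i<j}(1+\gamma_i)v_i=-\sum_i\gamma_iv_i .$$
So $(u_0,\dots,u_{j-1})$ dominates $u_j$, and $u_j$ would not have been appended. This proves the claim.

*Discard.* Record $u_0$, and remove from $U$ all points dominated by $\mathbf u$. At least half of $U$ is removed. By Lemma 1 and (4), each removed point has utility at most $f(u_0)+O(\tau\ell^2)$.

There are $O(\ell)$ rounds, each with $O(\ell^3)$ tests. Sort the recorded points and let $b_Q$ be the top one. Then $f\le f(b_Q)+O(\tau\ell^2)$ on $X_Q$, and hence on $Q$.

Finally, sort the points $b_Q$ to get $b$, and the points $a_Q$ to get $a$. This adds $O(h^{-d}\ell)$ tests and an error $O(\tau\ell)$. ∎

### A.4 Proof of Proposition 2

We first show that a few ties determine ties for a whole cell. As in [9], we query only points whose answer cannot yet be inferred.

**Lemma 5.** Let $Q$ be a cell, let $Z$ be a finite set meeting at most $p$ cells, and let $e\ge\tau$. Suppose a procedure, given any $x\in X_Q$, returns $z\in Z$ with $|f(x)-f(z)|\le e$. Then at most $pm$ calls suffice to construct $\pi:Q\to Z$ with $|f(x)-f(\pi(x))|\lesssim\ell e$ for all $x\in Q$.

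*Proof.* For each cell $P$ meeting $Z$, keep a list of returned pairs $(x_i,z_i)$ with $z_i\in P$. Call a pair $(x,z)\in X_Q\times(Z\cap P)$ *certified* if
$$\Big\|(\Phi(x),\Phi(z))-\sum_i\gamma_i\,(\Phi(x_i),\Phi(z_i))\Big\|_\infty\le\tau$$
for some $\gamma_i\in\{-1,0,1\}$, where the sum runs over the list of $P$. While some $x\in X_Q$ belongs to no certified pair, call the procedure on $x$. Append the resulting pair $(x,z)$ to the list of the cell containing $z$.

No list reaches length $m$. If one did, Lemma 3 would give a vector $\gamma$ for it, and the last pair with $\gamma_i\ne0$ would have been certified before it was appended. So the loop stops within $pm$ calls.

For a certified pair, take the inner product with $(\theta_Q,-\theta_P)$ and use (2). This gives $|f(x)-f(z)|\lesssim m(e+\tau)$. Let $\pi(x)$ be a certified partner of $x\in X_Q$, and extend $\pi$ to $Q$ by nearest points of $X_Q$. ∎

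Below, $u\approx v$ means $|u-v|\lesssim E$.

**Index intervals.** By Lemma 2 and conditions 2 and 3 of Definition 2, any point $x$ can be *located*: $O(\ell)$ fine tests give an index $t$ with $f(y_t)\approx f(x)$. Locate $a_Q$ and $b_Q$ for each cell. Let $J_Q$ be the integer interval between the two indices, endpoints included, in whichever order they occur. Condition 1 and (1) give
$$f(y_{\min J_Q})-CE\le f(x)\le f(y_{\max J_Q})+CE\qquad(x\in Q), \tag{5}$$
$$f(a_Q)-CE\le f(y_t)\le f(b_Q)+CE\qquad(t\in J_Q). \tag{6}$$
By (5) and Lemma 2, any $x\in Q$ can be located at an index in $J_Q$.

**Relays.** Let $\mathcal R$ be a family of cells of minimum size with $\bigcup_{R\in\mathcal R}J_R=\bigcup_QJ_Q$. It has two properties.

- Each index lies in at most two relay intervals. Indeed, among three intervals with a common point, one is contained in the union of the other two.
- Each $J_Q$ meets at most five relay intervals. At most four contain an endpoint of $J_Q$. Any other one is contained in $J_Q$, and two such relays could be replaced by the single cell $Q$.

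**From relays to the ladder.** For $R\in\mathcal R$, apply Lemma 5 with $Z=\{y_t:t\in J_R\}$, using location within $J_R$ as the procedure. This maps every point of $R$ to a ladder point, with error $O(\ell E)$.

Let $p_R$ be the number of cells met by this $Z$. The ladder runs in order along a segment, so there are only $O(1/h)$ indices $t$ for which $y_t$ and $y_{t+1}$ lie in different cells. Each such index belongs to at most two relay intervals. Hence
$$\sum_{R\in\mathcal R}p_R\le|\mathcal R|+O(1/h)\lesssim h^{-d}.$$

**From cells to relays.** Let $Z_R$ consist of $1/\tau+1$ equally spaced points from $a_R$ to $b_R$. By convexity, $Z_R\subset R$. For a cell $Q$, let $Z$ be the union of the sets $Z_R$ over the relays whose intervals meet $J_Q$. This set meets at most five cells.

Given $x\in X_Q$, locate it at some $t\in J_Q$, and choose a relay $R$ with $t\in J_R$. By (6),
$$f(a_R)-CE\le f(x)\le f(b_R)+CE.$$
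Lemma 2 then finds $z\in Z_R$ with $f(z)\approx f(x)$. With this procedure, Lemma 5 maps every point of $Q$ into a relay, with error $O(\ell E)$.

Composing the two maps defines $\hat s$. In total there are $O(h^{-d}m)$ calls, each using $O(\ell)$ fine tests. ∎

### A.5 Proof of Theorem 1

Suppose first that all tests are correct. Propositions 1 and 3 give an $E$-ladder with $E\asymp\tau\ell^2$. Proposition 2 then gives $|f(x)-f(y_{\hat s(x)})|\lesssim\tau\ell^3$ for all $x$. By condition 1,
$$\hat s(x)\le\hat s(x')\quad\Longrightarrow\quad f(x)\le f(x')+C\tau\ell^3 .$$
For a suitable $\tau\asymp\epsilon/\log^3(1/\epsilon)$, the score $\hat s$ is therefore an $\epsilon$-ranking.

The total cost is $O(\ell^4N(\tau))$. Since every test has $\sigma\lesssim1$, the number of tests is at most some $M\lesssim\ell^4N(\tau)$. We abort the algorithm if it is about to exceed either bound.

Implement $\mathrm{Test}(x,y,\sigma)$ by averaging $\lceil8c^{-2}\sigma^{-2\nu}\log(2M/\delta)\rceil$ answers. Return $+$ if the average is at least $c\sigma^\nu/2$, return $-$ if it is at most $-c\sigma^\nu/2$, and return $0$ otherwise.

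By Hoeffding's inequality, conditionally on the past, the average differs from $\eta(x,y)$ by less than $c\sigma^\nu/2$ with probability at least $1-\delta/M$. On this event the three outcomes imply $\eta>0$, $\eta<0$ and $|\eta|<c\sigma^\nu$, respectively. By Assumption 2 the test is then correct.

A union bound shows that all tests are correct with probability at least $1-\delta$. The number of comparisons is $O(\ell^4N(\tau)\log(2M/\delta))$, which gives the stated bound. ∎

### A.6 Proof of Theorem 2

We use the standard reduction to testing [13], with the convention $\operatorname{sign}0=0$.

Two problems *conflict* if some pair has a utility gap above $\epsilon$ in both, with opposite signs. The laws $P,P'$ of a successful strategy's run on two conflicting problems are at total variation distance at least $1/2$. By Pinsker's inequality, for any law $P_0$,
$$\mathrm{KL}(P_0\|P)+\mathrm{KL}(P_0\|P')\ge1/8. \tag{7}$$

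All means below lie in $[-1/2,1/2]$. For two $\pm1$ variables with such means $\eta_0$ and $\eta$, we have $\mathrm{KL}\le(\eta_0-\eta)^2/(1-\eta^2)\le2(\eta_0-\eta)^2$. If $P_0$ and $P$ are the laws of the run under $\eta_0$ and $\eta$, the chain rule gives
$$\mathrm{KL}(P_0\|P)\le2\,\mathbb E_0\sum_{i\le n}\big(\eta_0(x_i,y_i)-\eta(x_i,y_i)\big)^2, \tag{8}$$
where $(x_i,y_i)$ is the $i$-th query.

**First term.** Let $\phi$ be a smooth function with values in $[0,1]$, supported inside the open unit cube and equal to $1$ at its center. Split $[0,1]^d$ into cubes of side $w\asymp\epsilon^{1/\alpha}$, and let $\phi_j$ be $\phi$ rescaled to cube $j$. Take the constant in $w$ large enough that $2\epsilon\phi_j$ obeys the bounds of Assumption 1 with $\lambda/2$.

Define $f_{j,\pm}=\frac12\pm2\epsilon\phi_j$. Writing $\Delta=f_{j,\pm}(x)-f_{j,\pm}(y)$, let $\eta_{j,\pm}=c\operatorname{sign}(\Delta)|\Delta|^\nu$. The two problems with index $j$ conflict, on the center and a corner of cube $j$.

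Take $\eta_0=0$, which corresponds to a constant utility. For any query, at most four of the $\eta_{j,\pm}$ are nonzero, and each is at most $c(2\epsilon)^\nu$ in absolute value. Summing (7) and (8) over $j$ gives $w^{-d}\lesssim n\epsilon^{2\nu}$. That is, $n\gtrsim\epsilon^{-2\nu-d/\alpha}$.

The same argument applies with the logistic link $\eta=\tanh(\Delta/2)$, for which $|\eta|\le\epsilon$. This proves the claim in Example 1.

**Second term.** Let $v=(6\epsilon)^{1/3}$, and choose $J\asymp1/v$ disjoint intervals $[t_j-2v,t_j+2v]\subset[0,1]$, for $1\le j\le J$. Write $x^{(1)}$ for the first coordinate of $x$, and define
$$f_0(x)=\frac12+\frac{x^{(1)}}6,\qquad f_j(x)=\frac12+\frac{(x^{(1)}-t_j)^3-3v^2(x^{(1)}-t_j)}6 .$$
For small $\epsilon$, these functions take values in $[0,1]$, satisfy Assumption 1, and are $1$-Lipschitz in $x^{(1)}$. So Assumption 2 holds with
$$\eta_j(x,y)=c\operatorname{sign}\big(f_j(x)-f_j(y)\big)\,|x^{(1)}-y^{(1)}|^\nu,\qquad 0\le j\le J.$$
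From $x^{(1)}=t_j-v$ to $x^{(1)}=t_j+v$, the function $f_j$ falls by $4\epsilon$, while $f_0$ rises by $v/3>\epsilon$. Hence problem $j$ conflicts with problem $0$.

With $p=x^{(1)}-t_j$ and $q=y^{(1)}-t_j$,
$$f_j(x)-f_j(y)=\tfrac16(p-q)\,(p^2+pq+q^2-3v^2).$$
Since $p^2+pq+q^2\ge\frac34\max(p^2,q^2)$, we have $\eta_j(x,y)=\eta_0(x,y)$ unless $|p|,|q|\le2v$. Thus any query has $\eta_j\ne\eta_0$ for at most one $j$, and then $|\eta_j-\eta_0|\le2c(4v)^\nu$. Summing (7) and (8) over $j$ gives $1/v\lesssim nv^{2\nu}$. That is, $n\gtrsim\epsilon^{-(1+2\nu)/3}$.

**Exact comparisons.** Use the same utilities. The total variation distance between the reference run and the run under an alternative is at most the probability that the reference run asks a query on which their answers differ. Each query does so for at most four alternatives, so these distances sum to at most $4n$. Each conflicting pair contributes at least $1/2$ to the sum. Hence $n\gtrsim w^{-d}$ and $n\gtrsim1/v$. ∎

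### A.7 Proof of Theorem 3

Keep $w$ and $\phi_j$ from A.6. Draw $\theta$ uniformly from $[-\frac1{4d},\frac1{4d}]^d$, and set
$$f_{\theta,j,\pm}(x)=\tfrac12+\langle\theta,x\rangle\pm2\epsilon\phi_j(x).$$
Let $B(x,y)=C_0\,\epsilon\min(1,\|x-y\|_\infty/w)$, with $C_0$ large enough that $B(x,y)\ge2\epsilon|\phi_j(x)-\phi_j(y)|$ for all $j,x,y$. Define
$$\eta_{\theta,j,\pm}(x,y)=c\operatorname{sign}\big(f_{\theta,j,\pm}(x)-f_{\theta,j,\pm}(y)\big)\,\big(|\langle\theta,x-y\rangle|+B(x,y)\big)^\nu .$$
For small $\epsilon$, these problems lie in $\mathcal P(\alpha,\nu)$ and their means lie in $[-1/2,1/2]$.

Let $x$ be the center of cube $j$. Since $d\ge2$, some $y$ on the boundary of that cube has $\langle\theta,x-y\rangle=0$. So the two problems indexed by $(\theta,j)$ conflict. By Pinsker's inequality, the KL divergence between their runs is at least $1/2$.

Their means differ at a query $(x,y)$ only if all of the following hold: $x\ne y$, one of $x,y$ lies in the support of $\phi_j$, and $|\langle\theta,x-y\rangle|\le B(x,y)$. The difference is then $O(\epsilon^\nu)$.

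Fix a query with $x\ne y$, and draw $j$ uniformly, independently of $\theta$. The support condition has probability at most $2w^d$. By conditioning on all coordinates of $\theta$ except one where $x-y$ is largest in absolute value, the last condition has probability at most $4dB(x,y)/\|x-y\|_\infty\lesssim\epsilon/w$.

The law of the queries does not depend on $(\theta,j)$. Averaging (8) over $(\theta,j)$ therefore gives
$$\tfrac12\ \lesssim\ n\,w^{d-1}\epsilon^{1+2\nu}.$$
Since $w\asymp\epsilon^{1/\alpha}$, this is the claim. ∎
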